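# Exactly Which SOAP Policies Have Asymptotically Optimal Response Time Tail in the Heavy-Tailed M/G/1?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SOAP policy schedules the M/G/1 queue by giving each job a rank that depends on its age and possibly on a static descriptor. Scully and van Kreveld gave a three-parameter condition on the rank function that guarantees an optimal response time tail for power-law-like job sizes, and they used it to prove that the Gittins policy is tail-optimal. How far their condition can be weakened has remained unknown.

We prove a lower bound on the response time tail of every SOAP policy with first-come, first-served tiebreaking. The bound involves only two jobs. For job size tails of intermediate regular variation, it is the only obstruction: a policy is tail-optimal if and only if the bound is negligible compared to the job size tail. We also give a formula for the response time tail, which is asymptotically exact whenever the formula itself has intermediate regular variation. For the distributions Scully and van Kreveld consider, we deduce the exact parameter region in which their theorem holds and the exact amount by which Gittins's ranks can be inflated without risking tail optimality. Explicit rank functions show that neither can be improved.

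## 1 Introduction

Consider an M/G/1 queue with load $\rho$ and a power-law-like job size tail $\overline F$. A scheduling policy is called *tail-optimal* if its response time $T$ satisfies $\mathbf P[T>t]\sim\overline F((1-\rho)t)$. Shortest Remaining Processing Time (SRPT) and Foreground-Background (FB) are tail-optimal. First-Come, First-Served (FCFS) is worse by a factor of order $t$.

All three are *SOAP policies* [12], which serve the job of least rank, where a job's rank changes as it receives service. So is the Gittins policy, which minimizes mean response time when sizes are unknown [5]. For light-tailed sizes, Scully and van Kreveld [13] completely classify the SOAP policies whose ranks depend only on age. For heavy-tailed sizes, only sufficient conditions are known.

> **Question 1.1.** Which SOAP policies are tail-optimal for heavy-tailed job sizes, and what is the tail of the others?

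The best sufficient condition we know of is [13, Theorem 4.6]. It describes a rank function by three exponents $\zeta,\theta,\eta$, and it describes $\overline F$ by two exponents $\alpha<\beta$ that bracket its decay. It guarantees tail optimality when

$$\zeta+(\theta-1)^+-\frac{(1-\theta)^+}{\eta}<\frac{\alpha-1}{\beta}.\tag{1.1}$$

A remark in [13, Section 7.1] suggests that (1.1) is hard to relax, but no lower bound is given.

> **Question 1.2.** What is the weakest requirement on the exponents that can replace (1.1)?

The same paper shows that multiplying Gittins's ranks by factors in $[1,q]$ costs at most a factor $q$ in mean response time. With light tails, even $q=1+\varepsilon$ can change the decay rate of $T$. This suggests asking about heavy tails.

> **Question 1.3.** How much can Gittins's ranks be inflated before tail optimality can be lost?

Our answers rest on the *blocking function* $H(t)$ of a policy (Definition 4.3). It measures how often a single job already in the system can keep a new arrival waiting for time $t$. Our contributions, all for FCFS tiebreaking, are as follows.

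- *All SOAP policies:* If $\overline F$ has intermediate regular variation, a policy is tail-optimal if and only if $H(t)=o(\overline F(t))$. In particular, tail optimality does not depend on the load (Theorem 4.4).
- *All SOAP policies:* We give an explicit function $\Phi$ such that $\mathbf P[T>t]\sim\Phi(t)$ whenever $\Phi$ has intermediate regular variation (Theorem 4.5).
- *The exponent condition:* In the setting of [13], the exact replacement for (1.1) is
$$\eta\le\alpha\qquad\text{or}\qquad\zeta+\frac{(\theta-1)^+}{\alpha}-\frac{(1-\theta)^+}{\eta}\le\frac{\alpha-1}{\alpha}.\tag{1.2}$$
For regularly varying sizes, we also find the worst-case tail index for every $(\zeta,\theta,\eta)$ (Theorem 4.8).
- *Gittins:* In the same setting, suppose the rank at age $a$ may be inflated by any factor up to $q(a)$, with $q$ nondecreasing. Tail optimality is guaranteed if and only if $q(a)=o(1/(a\overline F(a)))$ (Theorem 4.9).

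## 2 Prior Work

### 2.1 Tail Asymptotics of Individual Policies

Heavy-tailed asymptotics are known for FCFS [11], static priority [1], busy periods [4, 18], FB and SRPT [9], and the SMART class [10]. See [3] for a survey. These results reflect the principle that a long delay is usually caused by one large job. We use that principle and its standard truncation arguments. Our additional task is to make the estimates uniform over all ranks, when the work relevant to a given rank may have a very irregular tail.

### 2.2 Sufficient Conditions for SOAP Policies

The closest works are Scully, van Kreveld, Boxma, Dorsman, and Wierman [14], who prove the $\theta=0$ case of (1.1), and Scully and van Kreveld [13], who prove it in general. Both treat ranks that depend only on age, and both bound moments of the response time of a job of given size. Like them, we start from the exact analysis of [12]. We estimate probabilities instead of moments, which lets us match a lower bound.

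### 2.3 Lower Bounds and Other Settings

Wierman and Zwart [16] show that finishing very large jobs too quickly forces many other jobs to wait. This underlies the benchmark $\overline F((1-\rho)t)$; see also [17, Appendix A]. We borrow their idea in Section 6.1. More recent work designs tail-optimal policies for light tails [17] and for multiple servers [6, 7], but does not characterize SOAP policies under heavy tails.

## 3 Model, SOAP Policies, and the Gittins Policy

We study the stationary preempt-resume M/G/1 with arrival rate $\lambda>0$, job size $X>0$, and load $\rho=\lambda\mathbf E[X]<1$. Write
$$\overline F(t)=\mathbf P[X>t],\qquad I(t)=\mathbf E[(X-t)^+]=\int_t^\infty\overline F(s)\,ds.$$
A job's *age* is the service it has received. Jobs may carry descriptors, such as a class or a size estimate. The descriptor-size pairs are i.i.d.

**Definition 3.1.** A *SOAP policy* gives job $J$, of size $X_J$, a real rank $r_J(a)$ at each age $a\in[0,X_J)$. The rank is a measurable function of the descriptor and the age. The job of least rank is served, with ties going to the earliest arrival. The policy is *age-only* if all jobs use the same function $r$.

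The policies of [13, 14] are the age-only ones. As in [13], rank functions are piecewise continuous and piecewise monotonic, with locally finitely many pieces. We also take them to be upper semicontinuous, which fixes the convention at jumps.

The *worst future rank* of $J$ is $w_J(a)=\sup_{a\le b<X_J}r_J(b)$, and $w_J=w_J(0)$. For an age-only policy we write $w_x=\sup_{a<x}r(a)$, and a *$w$-interval* is an open interval of ages on which $r\le w$.

**Definition 3.2.** *Gittins* is the age-only policy with
$$r_{\rm Gtn}(a)=\inf_{b>a}\frac{\int_a^b\overline F(s)\,ds}{\overline F(a)-\overline F(b)}.$$

When discussing Gittins we assume, as in [13], that $r_{\rm Gtn}$ has the piecewise regularity above. It is automatically upper semicontinuous (Lemma 8.1).

## 4 Heavy-Tailed Job Sizes

### 4.1 Background

**Definition 4.1.** A nonincreasing function $f:[0,\infty)\to(0,\infty)$ has *intermediate regular variation* (is *IRV*) if
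$$\lim_{\varepsilon\downarrow0}\liminf_{t\to\infty}\frac{f((1+\varepsilon)t)}{f(t)}=1.$$
Following [13], $X$ is *nicely heavy-tailed* with parameters $1<\alpha<\beta$ if $\overline F$ is IRV and its Matuszewska indices lie in $(-\beta,-\alpha)$.

Every IRV function is *doubling*, meaning that $f(t)\le Df(2t)$ for some $D$ and all $t\ge0$. If $X$ is nicely heavy-tailed, then by [2, Proposition 2.2.1] there are $C$ and $\alpha'>\alpha$ such that
$$\overline F(s)\le C(s/t)^{-\alpha'}\,\overline F(t)\qquad\text{for all }s\ge t\ge1.\tag{4.1}$$
In particular, $I(t)=O(t\overline F(t))$.

**Definition 4.2.** When $\overline F$ is IRV, a policy is *tail-optimal* if $\mathbf P[T>t]\sim\overline F((1-\rho)t)$. The *tail index* of a policy is $\liminf_{t\to\infty}(-\log\mathbf P[T>t])/\log t$.

### 4.2 Results for All SOAP Policies

Let $J$ and $K$ be independent random jobs. Think of $J$ as arriving while $K$ is in service.

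**Definition 4.3.** A rank $w$ is *$J$-relevant* if $w\le r_J(a)$ for some $a\in[0,X_J)$. A *segment* of $K$ is a maximal interval of ages in $[0,X_K)$ on which $r_K$ is $J$-relevant.

Let $S_0$ be the length of the segment containing age $0$, and let $S_1,S_2,\dots$ be the lengths of the others. Missing segments have length $0$. The *blocking function* is
$$H(t)=\mathbf E[h_J(t)],\qquad\text{where}\quad h_J(t)=\mathbf E\Big[\sum_{k\ge0}(S_k-t)^+\,\Big|\,J\Big].$$

The function $H$ does not involve $\lambda$. Because segments are disjoint, $h_J(t)\le I(t)$.

**Theorem 4.4.** *Suppose $\overline F$ is IRV. For any SOAP policy and any load $\rho\in(0,1)$:*

1. *the policy is tail-optimal if and only if $H(t)=o(\overline F(t))$;*
2. *$\mathbf P[T>t]=O(\overline F(t))$ if and only if $H(t)=O(\overline F(t))$.*

For example, FB and SRPT each produce a single segment, of length $\min\{X_J,X_K\}$. Thus $H(t)=\int_t^\infty\overline F(s)^2\,ds=o(\overline F(t))$. Under FCFS, $H=I$.

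Theorem 4.4 comes from a formula for the tail. The work a new job brings before reaching rank $w$ is
$$X^{\rm new}[w]=\min\{X_K,\ \inf\{a:r_K(a)\ge w\}\}.$$
Define the loads
$$\rho^{\rm new}[w]=\lambda\mathbf E[X^{\rm new}[w]],\qquad\rho_J^{\rm new}=\rho^{\rm new}[w_J],\qquad\rho_J^{\rm old}=\lambda\mathbf E[S_0\mid J],$$
all of which are at most $\rho$. Let
$$\Phi(t)=\overline F((1-\rho)t)+\Psi(t),\qquad\Psi(t)=\mathbf E\left[\frac{\lambda\,h_J((1-\rho_J^{\rm new})t)}{1-\rho_J^{\rm old}}\right].$$
The first term of $\Phi$ accounts for jobs that are large, and the second for jobs that are blocked. Note that
$$\lambda H(t)\le\Psi(t)\le\frac{\lambda}{1-\rho}H((1-\rho)t).\tag{4.2}$$

An *envelope* is a positive, nonincreasing, doubling function $G$ on $[0,\infty)$ such that $\overline F+H\le CG$ for some constant $C$.

**Theorem 4.5.** *For any SOAP policy and any job size distribution with $\rho<1$:*

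1. *$\mathbf P[T>t]\ge\lambda H(t)$ for all $t\ge0$;*
2. *for every envelope $G$ and every $\varepsilon\in(0,1)$,*
$$\Phi((1+\varepsilon)t)-o(G(t))\le\mathbf P[T>t]\le\Phi((1-\varepsilon)t)+o(G(t));$$
3. *if $\Phi$ is IRV, then $\mathbf P[T>t]\sim\Phi(t)$.*

**Example 4.6.** A natural policy can have the optimal tail index but a suboptimal constant. Let $\overline F$ be regularly varying with index $-\alpha<-1$. As in [8], give a job of size $X$ a prediction $\hat X$ that is exponential with mean $X$, and use $\hat X$ as its rank at all ages.

If $J$ has prediction $y$, Karamata's theorem gives
$$h_J(t)=\mathbf E[(X-t)^+(1-e^{-y/X})]\sim y\,\mathbf E[(1-t/X)^+]\sim\frac{y\overline F(t)}{\alpha+1}.$$
Also $h_J(t)\le y\overline F(t)$. Let $\rho(y)=\lambda\mathbf E[X\mathbf 1(\hat X\le y)]$. Dominated convergence and Theorem 4.5(3) yield
$$\mathbf P[T>t]\sim\left(\frac1{(1-\rho)^\alpha}+\frac\lambda{\alpha+1}\mathbf E\left[\frac{\hat X}{(1-\rho(\hat X))^{\alpha+1}}\right]\right)\overline F(t).$$

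### 4.3 Results for the Condition of Scully and van Kreveld

Fix $\zeta,\theta\in[0,\infty)$ and $\eta\in[\max\{1,\zeta+\theta\},\infty]$. The following is [13, Condition 4.5].

**Condition 4.7.** The policy is age-only, and there are $C_0,x_0\ge1$ such that for all $x\ge x_0$, every $w_x$-interval $(b,c)$ with $b\ge x$ satisfies
$$c-b\le C_0b^\zeta x^\theta\qquad\text{and, if }\eta<\infty,\qquad c\le C_0x^\eta.$$

Reading $1/\infty$ as $0$ and $1/0$ as $\infty$, define
$$\mu(\alpha)=\begin{cases}\alpha-1+\alpha/\eta&\text{if }\zeta+\theta/\eta\ge1,\\[4pt]\min\left\{\dfrac{\alpha-1+\alpha/\eta}{\zeta+\theta/\eta},\ \ \alpha-1+\dfrac{\alpha(1-\zeta)}\theta\right\}&\text{otherwise.}\end{cases}$$

**Theorem 4.8.**

1. *Fix $1<\alpha<\beta$. Condition 4.7 implies tail optimality for all nicely heavy-tailed $X$ with parameters $\alpha,\beta$ if and only if (1.2) holds.*
2. *Let $\overline F$ be regularly varying with index $-\alpha<-1$. At every load, the infimum of the tail index over policies satisfying Condition 4.7 is $\min\{\alpha,\mu(\alpha)\}$.*

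Apart from including the boundary, (1.2) improves (1.1) in three ways:

- the parameter $\beta$ disappears;
- the term $(\theta-1)^+$ is divided by $\alpha$;
- $\eta\le\alpha$ suffices by itself.

For instance, take Pareto sizes with shape $3$, and let $\zeta=0$ and $\eta=\infty$. Then (1.1) covers $\theta<5/3$. In fact every $\theta<3$ is safe, and for $\theta>3$ the worst-case tail index is $2+3/\theta$.

### 4.4 Results for Gittins

**Theorem 4.9.**

1. *Suppose $\overline F$ is IRV. Every age-only policy with $r\ge r_{\rm Gtn}$ and $\mathbf E[w_X]<\infty$ is tail-optimal. Gittins is such a policy.*
2. *Suppose $X$ is nicely heavy-tailed, and let $q:[0,\infty)\to[1,\infty)$ be nondecreasing. All age-only policies with $r_{\rm Gtn}\le r\le q\,r_{\rm Gtn}$ are tail-optimal if and only if*
$$\lim_{a\to\infty}a\,q(a)\,\overline F(a)=0.$$

Part 1 removes the assumption on Matuszewska indices from [13, Theorem 4.7]. It covers, for example, tails asymptotic to $1/(t\log^2t)$. For Pareto sizes with shape $\alpha$, part 2 says that the tolerable inflation is exactly $o(a^{\alpha-1})$.

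### 4.5 Proof Organization

Section 5 recalls the SOAP analysis. Section 6 proves Theorems 4.4 and 4.5, Section 7 proves Theorem 4.8, and Section 8 proves Theorem 4.9. Three computational lemmas are proved in Appendix A.

The constant $C$ may change from line to line. It never depends on $t$, on the job $J$, or on the integers $k,m,n$.

## 5 SOAP Notation

Let $A_w$ be a compound Poisson process with rate $\lambda$ and jumps distributed as $X^{\rm new}[w]$. Its busy period with initial work $u$ is
$$B_w(u)=\inf\{s\ge0:u+A_w(s)\le s\}.$$
The process $B_w$ has stationary independent increments, and $\mathbf E[B_w(u)]=u/(1-\rho^{\rm new}[w])$.

We use the following form of the SOAP response time transform.

**Lemma 5.1** ([12, Theorem 5.4 and Appendix C]). *Given $J$, its response time is distributed as $Q+R$, where $Q$ and $R$ are independent and have the following laws.*

1. *$Q=B_{w_J}(V)$, where $V$ is independent of $B_{w_J}$ and*
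$$\mathbf E[e^{-sV}\mid J]=\frac{\big(1-\lambda\sum_{k\ge0}\mathbf E[S_k\mid J]\big)s+\lambda\sum_{k\ge1}\mathbf E[1-e^{-sS_k}\mid J]}{s-\lambda\mathbf E[1-e^{-sS_0}\mid J]}.$$
2. *$R$ is $X_J$ plus, for each point $a$ of a rate-$\lambda$ Poisson process on $[0,X_J)$, an independent M/G/1 busy period with job sizes $X^{\rm new}[w_J(a)]$.*

Let $h_J^0(u)=\mathbf E[(S_0-u)^+\mid J]$. Divide the numerator and denominator of the transform by $s$ and expand geometrically. This shows that, given $J$,
$$V=Z+Y_1+\dots+Y_N,$$
where all variables are independent, the $Y_i$ are identically distributed, and
$$\mathbf P[N=n]=(1-\rho_J^{\rm old})(\rho_J^{\rm old})^n,\quad\mathbf P[Y_i>u]=\frac{\lambda h_J^0(u)}{\rho_J^{\rm old}},\quad\mathbf P[Z>u]=\frac{\lambda(h_J(u)-h_J^0(u))}{1-\rho_J^{\rm old}}.\tag{5.1}$$
If $\rho_J^{\rm old}=0$, then $N=0$ and the $Y_i$ are not needed.

The rank $w_J(a)$ is nonincreasing in $a$, and $X^{\rm new}[w]$ is nondecreasing in $w$. Hence, given $J$, for every $a<X_J$,
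$$B_{w_J(a)}(a)\le_{\rm st}R\le_{\rm st}B_{w_J}(X_J),\qquad T\le_{\rm st}B_{w_J}(X_J+V).\tag{5.2}$$

Finally, $\sum_k(S_k-t)^+$ is the Lebesgue measure of the set of $s\in(t,X_K)$ for which $(s-t,s)$ lies in a segment. For age-only policies and $t>0$, this gives
$$h_J(t)=\int_t^\infty\overline F(s)\,\mathbf 1\big(r\text{ is }J\text{-relevant throughout }(s-t,s)\big)\,ds.\tag{5.3}$$

## 6 Tail Asymptotics of SOAP Policies

Every envelope $G$ satisfies, for some $d\ge0$,
$$G(t/y)\le Cy^d\,G(t)\qquad\text{for all }y\ge1,\ t\ge0.\tag{6.1}$$
Together with (4.2), this gives $\Phi(\delta t)=O(G(t))$ for every fixed $\delta>0$.

We reduce Theorems 4.4 and 4.5 to two propositions. In both, $G$ is any envelope and $\varepsilon\in(0,1)$.

**Proposition 6.1.** *We have $\mathbf P[T>t]\ge\lambda H(t)$ and $\mathbf P[T>t]\ge\Phi((1+\varepsilon)t)-o(G(t))$.*

**Proposition 6.2.** *We have $\mathbf P[T>t]\le\Phi((1-\varepsilon)t)+o(G(t))$.*

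*Proof of Theorem 4.5.* Parts 1 and 2 are the two propositions. If $\Phi$ is IRV, it is an envelope by (4.2). Divide part 2 by $\Phi(t)$, let $t\to\infty$, and then let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 4.4.* If $\mathbf P[T>t]=O(\overline F(t))$, then $H=O(\overline F)$ by Theorem 4.5(1). If $H=O(\overline F)$, then $\overline F$ is an envelope, and Theorem 4.5(2) gives the converse. This proves part 2.

If $H=o(\overline F)$, then (4.2) gives $\Phi(t)\sim\overline F((1-\rho)t)$. So $\Phi$ is IRV, and the policy is tail-optimal by Theorem 4.5(3).

Conversely, suppose the policy is tail-optimal. Then $\overline F$ is an envelope by part 2, and Proposition 6.1 gives
$$\lambda H(2t)\le\Psi((1+\varepsilon)t)\le\overline F((1-\rho)t)-\overline F((1+\varepsilon)(1-\rho)t)+o(\overline F(t)).$$
Divide by $\overline F((1-\rho)t)$, let $t\to\infty$, and then let $\varepsilon\downarrow0$. Since $\overline F$ is IRV, we obtain $H(2t)=o(\overline F((1-\rho)t))=o(\overline F(2t))$. ∎

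The propositions use two busy period estimates that are uniform in the rank $w$. Let $\tau=(1-\rho)/2$.

**Lemma 6.3.** *Fix $\delta>0$. As $t\to\infty$, uniformly in $w$ and $u\ge0$,*

- *$\mathbf P[B_w(u)>t]\to0$ for $u\le(1-\rho^{\rm new}[w]-\delta)t$;*
- *$\mathbf P[B_w(u)>t]\to1$ for $u\ge(1-\rho^{\rm new}[w]+\delta)t$.*

**Lemma 6.4.** *There are $C,\gamma>0$ such that for all $w$, all $t>0$, and all integers $m\ge1$,*
$$\mathbf P[B_w(\tau t/m)>t]\le\frac Cm\sum_{n\ge1}e^{-\gamma n}\,t\,\mathbf P[X^{\rm new}[w]>t/n].$$

### 6.1 The Lower Bound

*Proof of Proposition 6.1.* We bound $Q$ and $R$ separately, then show that their contributions add.

**Step 1: blocked jobs.** By (5.1), the conditional probability that none of $Z,Y_1,\dots,Y_N$ exceeds $u$ is
$$\frac{1-\rho_J^{\rm old}-\lambda(h_J(u)-h_J^0(u))}{1-\rho_J^{\rm old}}\cdot\frac{1-\rho_J^{\rm old}}{1-\rho_J^{\rm old}+\lambda h_J^0(u)}.$$
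Therefore
$$\mathbf P[V>u\mid J]\ge\frac{\lambda h_J(u)}{1-\rho_J^{\rm old}+\lambda h_J^0(u)}.\tag{6.2}$$
The denominator is at most $1$, and $Q\ge V$. This proves $\mathbf P[T>t]\ge\lambda H(t)$.

Now take $u=(1+\varepsilon)(1-\rho_J^{\rm new})t$. Then $h_J^0(u)\le I((1-\rho)t)\to0$ uniformly in $J$. By (6.2) and Lemma 6.3,
$$\mathbf P[Q>t]\ge(1-o(1))\,\Psi((1+\varepsilon)t).\tag{6.3}$$

**Step 2: large jobs.** A large job can finish early by keeping a low rank, but then it blocks other jobs. To quantify this, set
$$\delta=\varepsilon(1-\rho)/4,\qquad a=(1-\rho+2\delta)t,\qquad x=a+2\delta t=(1+\varepsilon)(1-\rho)t.$$

Let $p(w)=\mathbf P[w\text{ is }K\text{-relevant}]$. If $w$ is not $K$-relevant, then $X^{\rm new}[w]=X_K$. Thus
$$\rho-\rho^{\rm new}[w]\le\lambda\mathbf E[X_K\mathbf 1(w\text{ is }K\text{-relevant})].$$
Because $X$ is integrable, there is $\delta'>0$ such that $p(w)<\delta'$ implies $\rho^{\rm new}[w]\ge\rho-\delta$.

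Call $J$ *fast* if $X_J>x$ and $p(w_J(a))\ge\delta'$. Exchange the roles of $J$ and $K$ in Definition 4.3. If $J$ is fast, then with probability at least $\delta'$ over $K$, all of $J$'s ranks on $[a,x]$ are $K$-relevant. In that case $J$ has a segment of length at least $2\delta t$. Hence
$$H(\delta t)\ge\delta t\cdot\delta'\cdot\mathbf P[J\text{ is fast}],$$
so $\mathbf P[J\text{ is fast}]=O(G(t)/t)$.

If $X_J>x$ and $J$ is not fast, then $a\ge(1-\rho^{\rm new}[w_J(a)]+\delta)t$. By (5.2) and Lemma 6.3, $\mathbf P[R>t\mid J]\to1$ uniformly over such $J$. Therefore
$$\mathbf P[R>t]\ge\overline F((1+\varepsilon)(1-\rho)t)-o(G(t)).\tag{6.4}$$

**Step 3: adding the contributions.** If $V>u$, then either $N\ge n$ or one of $Z,Y_1,\dots,Y_N$ exceeds $u/n$. By (5.1) and Markov's inequality,
$$\mathbf P[Q>t\mid J]\le\rho^n+\frac{\lambda I(u/n)}{1-\rho}+\frac u{(1-\rho)t}.$$
Take $u=\sqrt t$, let $t\to\infty$, and then let $n\to\infty$. This shows that $\mathbf P[Q>t\mid J]\to0$ uniformly in $J$. Since $Q$ and $R$ are independent given $J$,
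$$\mathbf P[T>t]\ge\mathbf P[Q>t]+\mathbf P[R>t,\ Q\le t]\ge\mathbf P[Q>t]+(1-o(1))\mathbf P[R>t].$$
Substituting (6.3) and (6.4) completes the proof. ∎

### 6.2 The Upper Bound

*Proof of Proposition 6.2.* Let
$$U=X_J+Z+Y_1+\dots+Y_N,$$
so that $T\le_{\rm st}B_{w_J}(U)$ by (5.2). Set
$$u_J=(1-\varepsilon/2)(1-\rho_J^{\rm new})t,\qquad u_J'=(1-\varepsilon)(1-\rho_J^{\rm new})t.$$
Fix an integer $m\ge1$. We consider three ranges of $U$.

**Step 1: $U>u_J$.** By (5.1) and a union bound, some summand of $U$ exceeds $u_J'$ with probability at most
$$\mathbf P[X_J>u_J']+\mathbf E\left[\frac{\lambda h_J(u_J')}{1-\rho_J^{\rm old}}\right]\le\Phi((1-\varepsilon)t).$$

Suppose instead that $U>u_J$ and no summand exceeds $u_J'$. The $N+1$ summands other than the largest then total more than $u_J-u_J'\ge\varepsilon\tau t$. So at least two summands exceed $s_N$, where $s_n=\varepsilon\tau t/(n+1)$.

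Given $J$, (5.1) implies $\mathbf P[Z>s]\le Ch_J(s)$ and
$$\mathbf P[N=n]\,\mathbf P[Y_1>s]^j\le\rho^{n-2}(\lambda h_J(s))^j\qquad\text{for }0\le j\le\min\{n,2\}.$$
A union bound over pairs of summands therefore gives
$$\mathbf P[N=n,\text{ two summands exceed }s_n\mid J]\le C(n+2)^2\rho^n\big(\mathbf 1(X_J>s_n)+h_J(s_n)\big)\,h_J(s_n).$$
Bound the last factor by $I(s_n)$, average over $J$, and apply (6.1). The sum over $n$ is at most
$$C\,G(t)\sum_{n\ge0}(n+2)^{2+d}\rho^n\,I(s_n),$$
which is $o(G(t))$ by dominated convergence. Thus
$$\mathbf P[U>u_J]\le\Phi((1-\varepsilon)t)+o(G(t)).\tag{6.5}$$

**Step 2: $\tau t/m<U\le u_J$.** Since $u_J\le t$, (6.5) implies $\mathbf P[U>t]=O(G(t))$. By (6.1), $\mathbf P[U>\tau t/m]=O(G(t))$ for fixed $m$.

On the event $U\le u_J$, Lemma 6.3 shows that the conditional probability of $B_{w_J}(U)>t$ tends to $0$ uniformly. This range therefore contributes $o(G(t))$.

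**Step 3: $U\le\tau t/m$.** Every rank below $w_J$ is $J$-relevant, so $X^{\rm new}[w_J]\le S_0$. Consequently
$$t\,\mathbf P[X^{\rm new}[w_J]>t/n\mid J]\le2n\,h_J(t/(2n)).$$
By Lemma 6.4 and (6.1), this range contributes at most
$$\frac Cm\sum_{n\ge1}ne^{-\gamma n}H(t/(2n))\le\frac Cm\,G(t).$$

Adding the three ranges gives
$$\limsup_{t\to\infty}\frac{\mathbf P[T>t]-\Phi((1-\varepsilon)t)}{G(t)}\le\frac Cm.$$
Since $m$ is arbitrary, the proposition follows. ∎

## 7 The Exact Parameter Region

Suppose jobs of size $t^u$ can be blocked for time $t$ by jobs of age about $t^v$. For Pareto sizes with shape $\alpha$, such an encounter has probability of order $t^{-\alpha u-(\alpha-1)v}$. The encounters that Condition 4.7 permits correspond to
$$\mathcal P=\{(u,v):\ v\ge1,\ \ u\ge v/\eta,\ \ \zeta v+\theta u\ge1\}.$$
The next three statements make this precise.

**Lemma 7.1.** *For $\alpha>1$, we have $\mu(\alpha)=\min_{(u,v)\in\mathcal P}(\alpha u+(\alpha-1)v)$, with $\min\emptyset=\infty$. Moreover, $\mu(\alpha)\ge\alpha$ if and only if (1.2) holds.*

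**Proposition 7.2.** *Let $(u,v)\in\mathcal P$ with $0<u<1$. There are a policy satisfying Condition 4.7 and a sequence $t_n\to\infty$ such that, for every job size distribution,*
$$H(t_n)\ge\tfrac12\,t_n^v\,\overline F(t_n^u)\,\overline F(4t_n^v).$$

**Proposition 7.3.** *Assume Condition 4.7, and assume (4.1) with $\alpha'>\alpha>1$. Let $\nu=\min\{\alpha,\mu(\alpha)\}$. Then $H(t)=O(t^{\alpha-\nu}\overline F(t))$. If $\nu=\alpha$, then $H(t)=o(\overline F(t))$.*

*Proof of Theorem 4.8.* We begin with part 2. Let $1<\alpha_1<\alpha$ and $\nu_1=\min\{\alpha_1,\mu(\alpha_1)\}$. Regular variation gives (4.1) for any $\alpha'\in(\alpha_1,\alpha)$. Proposition 7.3, applied with $\alpha_1$, shows that $(1+t)^{-\nu_1}$ is an envelope. By Theorem 4.5, the tail index is at least $\nu_1$. Letting $\alpha_1\uparrow\alpha$ shows that it is at least $\min\{\alpha,\mu(\alpha)\}$.

For the reverse inequality, every policy has tail index at most $\alpha$, because $T\ge X$. At least one policy, FB, satisfies Condition 4.7.

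If $\mu(\alpha)<\alpha$, a minimizer in Lemma 7.1 has $u<1$. Increasing $u$ slightly keeps the point in $\mathcal P$ and makes $u$ positive. Proposition 7.2 and Theorem 4.5(1) then give a policy with tail index at most $\alpha u+(\alpha-1)v$, which can be made arbitrarily close to $\mu(\alpha)$.

We turn to part 1. If (1.2) holds, then Lemma 7.1, Proposition 7.3, and Theorem 4.4 give tail optimality. If it fails, then $\mu(\alpha)<\alpha$. By continuity, $\mu(\alpha_2)<\alpha_2$ for some $\alpha_2\in(\alpha,\beta)$. For Pareto sizes with shape $\alpha_2$, part 2 provides a policy that satisfies Condition 4.7 and has tail index below $\alpha_2$. That policy is not tail-optimal. ∎

### 7.1 The Extremal Rank Functions

*Proof of Proposition 7.2.* We modify FB by lowering its rank on certain intervals, which we call *dips*. Choose $t_1>1$ and $t_{n+1}^u>4t_n^v$. Let $x_n=t_n^u$ and $y_n=t_n^v$. The dips of stage $n$ are the open intervals
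$$\big(y_n+3jt_n,\ \ y_n+(3j+2)t_n\big),\qquad0\le j<\lfloor y_n/t_n\rfloor.$$
They lie in $(y_n,4y_n)$ and are separated by gaps. Define
$$r(a)=\begin{cases}x_n&\text{if }a\text{ is in a dip of stage }n,\\a&\text{otherwise.}\end{cases}$$

We first check Condition 4.7. Since $r(a)\le a$, we have $w_x\le x$. Let $(b,c)$ be a $w_x$-interval with $b\ge x$. Each of its points satisfies $r(a)\le x<a$, so the interval lies in a single dip, whose stage $n$ satisfies $x_n\le x$. Because $(u,v)\in\mathcal P$,
$$c-b\le2t_n\le2y_n^\zeta x_n^\theta\le2b^\zeta x^\theta.$$
If $\eta<\infty$, we also have $c\le4y_n\le4x_n^\eta\le4x^\eta$.

We now bound $H$. The age $x_n$ lies in no dip, so rank $x_n$ is $J$-relevant whenever $X_J>x_n$. For such $J$, the indicator in (5.3) with $t=t_n$ equals $1$ on the right half of each dip of stage $n$. These halves lie below $4y_n$ and have total length $\lfloor y_n/t_n\rfloor t_n\ge y_n/2$. The bound follows. ∎

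### 7.2 No Rank Function Is Worse

*Proof of Proposition 7.3.* Let $t\ge2x_0$ and $\tilde X=\max\{X_J,x_0\}$. Jobs with $X_J>t/2$ contribute at most
$$\overline F(t/2)\,I(t)=O(t^{1-\alpha'}\overline F(t))=o(\overline F(t))$$
to $H(t)$.

Suppose now that $X_J\le t/2$ and that the indicator in (5.3) equals $1$ at $s$. Then $(s-t/2,s)$ is a $w_{\tilde X}$-interval whose left endpoint is at least $\tilde X$. Condition 4.7 gives
$$t\le2C_0s^\zeta\tilde X^\theta\qquad\text{and, if }\eta<\infty,\qquad s\le C_0\tilde X^\eta.$$

If $\zeta=\theta=0$, this is impossible for large $t$, and we are done. Otherwise, choose $L\ge C_0$ with $L^{\zeta+\theta}\ge2C_0$. Then
$$\big(\log_t(L^2\tilde X),\ \log_t(Ls)\big)\in\mathcal P.$$
By Lemma 7.1, $\tilde X^\alpha\ge t^\nu s^{1-\alpha}/C$.

Let $p=\alpha'/\alpha>1$. We have $\mathbf P[\tilde X\ge y]\le Cy^{-\alpha'}$ for all $y>0$, so the last event has probability at most $C(t^{-\nu}s^{\alpha-1})^p$. By (5.3) and (4.1), jobs with $X_J\le t/2$ contribute at most
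$$C\,\overline F(t)\int_t^\infty(s/t)^{-p\alpha}\,t^{-p\nu}s^{p(\alpha-1)}\,ds\le C\,\overline F(t)\,t^{p(\alpha-\nu)+1-p}.$$
Because $\nu\ge\alpha-1$, the exponent is at most $\alpha-\nu$. When $\nu=\alpha$, it equals $1-p<0$. ∎

**Remark 7.4.** The absence of $\beta$ reflects a general monotonicity. Fix an age-only policy, and let $\overline F_1$ and $\overline F_2$ be IRV tails with $\overline F_2/\overline F_1$ nonincreasing. The indicator in (5.3) is nondecreasing in $X_J$, so $H_2/\overline F_2\le H_1/\overline F_1$. Thus tail optimality for $\overline F_1$ implies tail optimality for the lighter tail $\overline F_2$.

## 8 How Much Rank Inflation Gittins Tolerates

Throughout this section $\overline F$ is IRV, with doubling constant $D$. The first inequality below is a variant of [13, Lemma 8.2]. We include a direct proof.

**Lemma 8.1.** *For $w>0$, the set $\{a:r_{\rm Gtn}(a)<w\}$ is open in $[0,\infty)$. If one of its components has endpoints $b<c$, then*
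$$\int_s^c\overline F(y)\,dy\le w\big(\overline F(s)-\overline F(c)\big)\quad\text{for all }s\in(b,c),\qquad\text{and}\qquad c-b\le2Dw.$$

*Proof.* Let $\psi(a)=\int_0^a\overline F(y)\,dy+w\overline F(a)$, which is lower semicontinuous on $[0,\infty]$. By Definition 3.2, $r_{\rm Gtn}(a)<w$ exactly when $\psi(a')<\psi(a)$ for some $a'>a$. This gives openness.

Let $c'$ minimize $\psi$ on $[s,\infty]$. Either $c'=\infty$ or $r_{\rm Gtn}(c')\ge w$, so $c'\ge c$. Likewise, either $c=\infty$ or $r_{\rm Gtn}(c)\ge w$. Hence $\psi(c)\le\psi(c')\le\psi(s)$, which is the first inequality.

For the second, take a finite $\ell$ with $0<2\ell\le c-b$, and let $s=b+\ell$. The first inequality gives $\ell\,\overline F(2s)\le w\overline F(s)$, so $\ell\le Dw$. ∎

*Proof of Theorem 4.9.* Consider an age-only policy with $r\ge r_{\rm Gtn}$, and write $X=X_J$. For any $w>w_X$, each $w_X$-interval lies in a component of $\{r_{\rm Gtn}<w\}$. Summing over components with $c-b>t$, (5.3) and Lemma 8.1 give
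$$h_J(t)\le\sum\int_{b+t}^c\overline F(s)\,ds\le w\sum\big(\overline F(b+t)-\overline F(c)\big)\le w\overline F(t).$$
The sum is empty if $2Dw<t$. Letting $w\downarrow w_X$ and recalling that $h_J\le I$, we obtain
$$h_J(t)\le\min\{w_X\overline F(t),\ I(t)\}\ \mathbf 1\big(w_X\ge t/(2D)\big).\tag{8.1}$$

**Part 1.** If $\mathbf E[w_X]<\infty$, then (8.1) gives $H=o(\overline F)$, and Theorem 4.4 applies.

It remains to show that $\mathbf E[w_X]<\infty$ under Gittins. We use a form of Weber's prevailing charge argument [15]. For $j\ge0$, let $y_j=\min\{a:r_{\rm Gtn}(a)\ge2^j\}$, which exists by Lemma 8.1. Since $r_{\rm Gtn}\le I/\overline F$ is locally bounded, $y_j\to\infty$. Definition 3.2 gives
$$2^j\,\mathbf P[y_j<X\le y_{j+1}]\le\int_{y_j}^{y_{j+1}}\overline F(s)\,ds.$$
We have $w_X\le2^j$ whenever $X\le y_j$. Summing over $j$ yields $\mathbf E[w_X]\le1+2\mathbf E[X]$.

**Part 2, sufficiency.** By (4.1), there is $C_1\ge1$ such that
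$$r_{\rm Gtn}(a)\le I(a)/\overline F(a)\le C_1(1+a).\tag{8.2}$$
Thus $w_x\le C_1(1+x)q(x)$, and the hypothesis on $q$ gives $w_x\overline F(x)\to0$.

Fix $\delta>0$. For large $t$, the event $w_X\ge t/(2D)$ implies $\overline F(X)\le\delta/t$. Let $x^*$ be the least $x$ with $\overline F(x)\le\delta/t$. Then
$$\mathbf P[w_X\ge t/(2D)]\le\mathbf P[X\ge x^*]\le\overline F(x^*/2)\le D\delta/t.$$
By (8.1), $H(t)\le D\delta\,I(t)/t$ for large $t$. Since $I(t)=O(t\overline F(t))$ and $\delta$ is arbitrary, $H=o(\overline F)$.

**Part 2, necessity.** Suppose $x_nq(x_n)\overline F(x_n)\ge\delta>0$ along a sequence $x_n\to\infty$. By the length bound in Lemma 8.1, there is $a_n\in(x_n,2x_n)$ with $r_{\rm Gtn}(a_n)\ge x_n/(4D)$. Set $m_n=q(a_n)\,r_{\rm Gtn}(a_n)$. Then
$$m_n\to\infty,\qquad m_n\overline F(a_n)\ge\delta/(4D^2).$$
Pass to a subsequence along which $m_n$ increases and $a_{n+1}>\max\{a_n,m_n\}$.

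Define $r=r_{\rm Gtn}$, except that $r(a_n)=m_n$ for every $n$. This rank function lies between $r_{\rm Gtn}$ and $q\,r_{\rm Gtn}$.

Let $t_n=m_n/(4C_1)$. For large $n$, (8.2) and the choice of subsequence give $r\le m_n$ on $(0,2t_n)$. All of these ranks are $J$-relevant when $X_J>a_n$. By (5.3),
$$H(t_n)\ge\overline F(a_n)\,t_n\,\overline F(2t_n)\ge\frac\delta{16C_1D^3}\,\overline F(t_n).$$
By Theorem 4.4, the policy is not tail-optimal. ∎

## 9 Conclusion

For IRV job sizes, whether a SOAP policy is tail-optimal at any load is decided by how two independent jobs interact.

### 9.1 Returning to the Motivating Questions

Theorem 4.4 answers the first half of Question 1.1. Theorem 4.5 answers the second half whenever $\Phi$ is IRV. For nicely heavy-tailed sizes, the answer to Question 1.2 is (1.2), and the answer to Question 1.3 is a factor $o(1/(a\overline F(a)))$ at age $a$.

When $\Phi$ is not IRV, we determine the tail only up to a $1\pm\varepsilon$ change of time and an error negligible relative to an envelope. Pointwise asymptotics in that case remain open. We have also not treated tiebreaking rules other than FCFS.

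## Appendix A: Deferred Proofs

### A.1 Busy Period Estimates

*Proof of Lemma 6.3.* Let $M(s)=A_w(s)-\rho^{\rm new}[w]\,s$, which is a martingale. In the first case, $B_w(u)>t$ forces $M(t)>\delta t$. In the second case, $B_w(u)\le t$ forces $M(s)\le-\delta t$ for some $s\le t$. By Doob's inequality, each of these events has probability at most $\mathbf E|M(t)|/(\delta t)$.

Split each jump $y$ into $\min\{y,L\}$ and $(y-L)^+$. Bound the centered sum of the first parts by its standard deviation, and that of the second parts by twice its uncentered mean. Since $X^{\rm new}[w]\le X_K$, this gives
$$\mathbf E|M(t)|/t\le L\sqrt{\lambda/t}+2\lambda I(L).$$
The right side does not depend on $w$ or $u$, and it tends to $0$ when $L=t^{1/4}$. ∎

*Proof of Lemma 6.4.* Let $p_m=\mathbf P[B_w(\tau t/m)>t]$. Markov's inequality gives $p_1\le1/2$. Because $B_w(\tau t)$ is a sum of $m$ independent copies of $B_w(\tau t/m)$, we have $(1-p_m)^m\ge1-p_1$. Hence
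$$mp_m\le-\log(1-p_1)\le2p_1\le2\,\mathbf P[A_w(t)>(1-\tau)t].$$

We split the last event according to the largest jump in $[0,t]$. That jump exceeds $t$ with probability at most $\lambda t\,\mathbf P[X^{\rm new}[w]>t]$.

For $k\ge1$, let $A^{(k)}$ be the sum of the jumps in $[0,t]$ of size at most $t/k$. By the Mecke formula for Poisson processes, the case where the largest jump lies in $(t/(k+1),t/k]$ contributes at most
$$\lambda t\,\mathbf P[X^{\rm new}[w]>t/(k+1)]\cdot\mathbf P[A^{(k)}>(1-\tau)t-t/k].$$

For $\kappa>0$ and $0\le y\le t/k$, convexity gives $e^{\kappa ky/t}-1\le(e^\kappa-1)ky/t$. Thus $\mathbf E[e^{\kappa kA^{(k)}/t}]\le e^{k\rho(e^\kappa-1)}$, and Chernoff's bound yields
$$\mathbf P[A^{(k)}>(1-\tau)t-t/k]\le e^{\kappa-\gamma k},\qquad\gamma=\kappa(1-\tau)-\rho(e^\kappa-1).$$
Since $1-\tau>\rho$, a sufficiently small $\kappa$ makes $\gamma$ positive. Summing over $k$, with $n=k+1$, proves the lemma. ∎

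### A.2 The Linear Program

*Proof of Lemma 7.1.* Let $\sigma=\zeta+\theta/\eta$. Every point of $\mathcal P$ is coordinatewise at least $(1/\eta,1)$. If $\sigma\ge1$, this point is feasible and hence optimal.

If $\sigma<1$, the vertices of $\mathcal P$ are $(1/(\eta\sigma),1/\sigma)$, which exists when $\sigma>0$, and $((1-\zeta)/\theta,1)$, which exists when $\theta>0$. If neither exists, then $\zeta=\theta=0$ and $\mathcal P$ is empty. Otherwise, the objective has positive coefficients, so its minimum is attained at a vertex. Evaluating it there gives the formula for $\mu(\alpha)$.

For the second claim, if $\eta\le\alpha$ then $\mu(\alpha)\ge\alpha-1+\alpha/\eta\ge\alpha$. So suppose $\eta>\alpha$, and let
$$g(y)=\zeta+\frac{\theta-1}y-\frac{\alpha-1}\alpha.$$
The second alternative in (1.2) says exactly that $\max\{g(\alpha),g(\eta)\}\le0$. There are two cases.

- If $\sigma\ge1$, then $\mu(\alpha)<\alpha$ and $g(\eta)=(\sigma-1)+(1/\alpha-1/\eta)>0$. Both sides of the claimed equivalence fail.
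- If $\sigma<1$, the first term in the minimum defining $\mu(\alpha)$ is at least $\alpha$ exactly when $g(\eta)\le0$. The second term is at least $\alpha$ exactly when $g(\alpha)\le0$. ∎
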